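# Zero-Sum Selection Can Converge: Arms-Race Damping and Attracting Fully Mixed Equilibria in Games of Infinite Rank

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

In a symmetric zero-sum game of finite rank, the replicator dynamic orbits a fully mixed equilibrium and cannot approach it. We show that arbitrarily small zero-sum perturbations of infinite rank can replace this recurrence with convergence from whole classes of initial populations. First, we extend any game with a bounded disc-game embedding by an explicit, discontinuous contest in one extra trait, whose stake depends very weakly on the similarity of the contestants. The centroid then converges to that of a chosen equilibrium from every positive initial density that has finite relative entropy and a continuous, bounded logarithmic derivative in the new trait. The proof uses an exact Riccati identity. Second, every continuous symmetric zero-sum game on a cube is a uniform limit of continuous symmetric zero-sum games in which all positive Hölder initial densities converge, in total variation, to one Nash equilibrium. If the original game has a fully mixed equilibrium with bounded density, the attracting equilibrium can be taken fully mixed. In that case the relative entropy is exactly conserved along each of these converging trajectories.

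## 2 Introduction

### 2.1 Recurrence as a Paradigm

Selection in zero-sum games is expected to cycle. Akin and Losert [3] showed that the replicator dynamic of a finite zero-sum game conserves the relative entropy to a fully mixed equilibrium. The dynamic is then Poincaré recurrent [4, 5]. More generally, mixed equilibria of finite games are never asymptotically stable under follow-the-regularized-leader dynamics [6]. For the global attractor of a finite zero-sum game, see [7].

Lechon-Alonso et al. [1] carried this picture to continuous traits. They expand the payout into disc games [2]. When the expansion is finite, they reduce the dynamic to a Hamiltonian system with a strictly convex Hamiltonian. An interior equilibrium is then a center, which no other trajectory approaches [1, Corollaries 5.1–5.3]. They handle infinite rank by truncation, and propose elimination followed by recurrence as the general description of zero-sum selection.

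This raises a question. *Is persistent cycling forced by the zero-sum structure, or only by finite rank?*

The familiar ways to remove cycling change the learning rule. They add optimism [8], regularization [9], higher-order terms [10], or heterogeneous adaptation rates [11]. We keep the replicator equation and a fixed skew-symmetric payout. We also ask for more than an exceptional non-recurrent orbit: a single game should bring every regular initial population to equilibrium.

### 2.2 Game Formalism

A game is a bounded measurable function $f$ on $\Omega\times\Omega$ with $f(x,x')=-f(x',x)$. Populations are probability densities with respect to a reference probability measure $\lambda$. We write $\pi(u)=\int u\pi\,d\lambda$ and $f(x,\pi)=\pi(f(x,\cdot))$. The replicator dynamic is

$$\partial_t\pi_t(x)=f(x,\pi_t)\,\pi_t(x). \tag{1}$$

For bounded $f$ it has unique global solutions [17].

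A population $\nu$ is a *Nash equilibrium* if $f(x,\nu)\le0$ for all $x$. It is *fully mixed* if $\nu>0$ almost everywhere. Let $D(\nu\|\pi)=\nu(\log(\nu/\pi))$. For an equilibrium,

$$\frac{d}{dt}D(\nu\|\pi_t)=\pi_t\big(f(\cdot,\nu)\big)\le0, \tag{2}$$

with equality when $\nu$ is fully mixed. For functions $u$ and $v$, the associated disc game is
$$(u\wedge v)(x,x')=u(x)v(x')-v(x)u(x').$$

### 2.3 Objectives

Section 3 gives an explicit mechanism. For games with a bounded embedding, a weak arms race in an extra trait drives the centroid to equilibrium from any positive, finite-entropy initial density that is regular in that trait (Theorem 1). This game is discontinuous, and its limit is pure in the extra trait.

Section 4 removes both features. For a uniformly dense set of continuous games on the original trait space, all positive Hölder densities converge in total variation (Theorem 2 and Corollary 2.1). The limit can be taken fully mixed when the approximated game has a fully mixed equilibrium with bounded density. These results are consistent with the finite-rank theorems of [1]. They show that truncation, however accurate, can predict recurrence where every Hölder population converges.

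Several ideas come from elsewhere.

- Damping an oscillator by letting it radiate into a conservative field goes back to Lamb [13]; see also [14].
- Identity (6) is a version of the conservation of the chiral stress tensor for the Liouville and Toda field equations [15].
- We use relative entropy as a storage function, as in passivity theory [12], and the time-change decomposition of replicator subpopulations, as in [20].
- The successive approximations of Section 4 are in the spirit of Anosov and Katok [16].

## 3 Damping by an Arms Race

### 3.1 The Race Game

Suppose that $f$ has a bounded disc-game embedding,
$$f(x,x')=\langle y(x),Uy(x')\rangle,\qquad y:\Omega\to\ell^2,\qquad |y|\le\tfrac12,$$
where $U$ rotates each coordinate pair by a right angle. Up to a change of time units, this includes every bounded game of finite rank. Let $\nu$ be a Nash equilibrium, and set $y_*=\nu(y)$ and $a=y-y_*$.

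Give each agent a delay $r\in[0,1]$, and award a small stake to the quicker agent:

$$f_{\varepsilon,\kappa}\big((x,r),(x',r')\big)=f(x,x')+\varepsilon\,\operatorname{sgn}(r'-r)\big(1-\kappa\langle a(x),a(x')\rangle\big). \tag{3}$$

This game is symmetric and zero-sum. We use the reference measure $\lambda\otimes dr$, and write $p_t$ for the $x$-marginal of $\pi_t$ and $\bar y(t)=p_t(y)$.

> **Theorem 1: [An Arms Race Damps Cycles]** There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $0<\kappa\le e^{-C/\varepsilon}$. Suppose that $\pi_0$ is positive and continuously differentiable in $r$, that $\partial_r\log\pi_0$ is bounded, and that $D(\nu\|p_0)<\infty$. Then the replicator dynamic of (3) satisfies
> $$\int_0^\infty|\bar y(t)-y_*|^2dt<\infty,\qquad \bar y(t)\to y_*,\qquad \sup_xf(x,p_t)\to0.$$
> The distribution of delays converges weakly to the point mass at $0$.

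**Remark:** In the recurrent case of [1], the origin is interior to the convex hull of $y(\Omega)$. Then $y_*=0$, so (3) can be written down without knowing $\nu$. If $\kappa=0$ and the two traits start independent, $p_t$ follows the original recurrent dynamic exactly. □

**Remark:** Embed rock–paper–scissors as an equilateral triangle of radius $1/2$. Then (3) pays the quicker player $\varepsilon(1-\kappa/4)$ after a tie and $\varepsilon(1+\kappa/8)$ otherwise. For parameters as in Theorem 1, the three frequencies converge to $1/3$ from every positive $C^1$ initial density. □

### 3.2 The Forced Race

Both theorems use the same estimate, so we allow an arbitrary forcing. Let $a:\Omega\to\ell^2$ satisfy $|a|\le1$, let $\nu$ be any population with $\nu(a)=0$, and let $0<\kappa\le1/32$.

> **Definition:** A **forced race** is a family of positive probability densities on $\Omega\times[0,1]$ solving
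> $$\partial_t\log\pi_t(x,r)=\phi(x,t)+\iint\operatorname{sgn}(r'-r)\big(1-\kappa\langle a(x),a(x')\rangle\big)\pi_t(x',r')\,d\lambda(x')\,dr' \tag{4}$$
> for $0\le t\le T$. Here $\phi$ is bounded, $\pi_0$ is $C^1$ in $r$ with $|\partial_r\log\pi_0|\le L$, and $D(\nu\|p_0)<\infty$.

Let $\rho(r,t)$ be the marginal density of $r$, and let $\bar a(r,t)$ be the conditional mean of $a$ given $r$. Define
$$w(t)=\int_0^1\rho\,\bar a\,dr,\qquad W(t)=\int_0^1\rho\,|\bar a|\,dr,$$
$$P(r,t)=\int_0^t\rho\,dt',\qquad J(r,t)=\int_0^t\rho\,\bar a\,dt',\qquad \mathcal E(t)=D(\nu\|p_0)-\int_0^t\nu(\phi)\,dt'.$$
Thus $|w|\le W\le1$ and $|J|\le P$. Multiplying (4) by $a\pi_t$ and integrating gives

$$|\dot w-\pi_t(a\phi)|\le W+\kappa W\le2W. \tag{5}$$

The population moves toward $r=0$ as a wave in $-\log r$. The vector $J(r,t)$ records the centroid of the wave as it passed through $r$. We call $J$ the *wake*.

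> **Lemma 1: [Riccati Identity and Wave Profile]** For $t>0$ there is a function $\beta$ with $|\beta|\le L$ such that
> $$\partial_rP=-P^2+\kappa|J|^2+\beta P. \tag{6}$$
> With $\delta=1/P(0,t)$,
> $$\frac{e^{-Lr}}{\delta+r}\le P\le\frac{e^{Lr}}{(1-\kappa)(\delta+r)}, \tag{7}$$
> $$\Big|\log\frac{\rho(r,t)}{\rho(0,t)}+2\log\Big(1+\frac r\delta\Big)\Big|\le8\kappa\log\Big(1+\frac r\delta\Big)+C_Lr. \tag{8}$$
> The constant $C_L$ depends only on $L$, and vanishes when $L=0$.

**Proof:** The right side of (4) is Lipschitz in $r$, so $\rho$ and $\bar a$ are continuous in $r$. It is therefore $C^1$ in $r$, and

$$\partial_r\log\pi_t=\partial_r\log\pi_0-2P+2\kappa\langle a,J\rangle. \tag{9}$$

Multiply by $\pi_t$ and integrate over $x$. Since $\rho=\partial_tP$ and $\rho\bar a=\partial_tJ$,
$$\big|\partial_r\rho+\partial_t(P^2-\kappa|J|^2)\big|\le L\rho.$$
Integration in time gives (6).

By (6), $Y=1/P$ solves $\partial_rY=\vartheta-\beta Y$ with $\vartheta=1-\kappa|J|^2/P^2\in[1-\kappa,1]$. Variation of constants gives (7). Hence
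$$\Big|P-\frac1{\delta+r}\Big|\le\frac{2\kappa}{\delta+r}+2(e^L-1).$$
By (9), $|\partial_r\log\rho+2P|\le2\kappa P+L$. Combining these two bounds and integrating in $r$ gives (8). □

> **Lemma 2: [The Wake Has Bounded Energy]**
> 1. If $\mathcal E\le M$ on $[0,t]$, then $P(0,t)\ge e^{-L-M}(e^t-1)$. If also $t\ge1$, then
> $$\kappa\int_0^1\frac{|J|^2}{P}\,dr\le M+3L+2. \tag{10}$$
> 2. If $L=0$, then $\mathcal E(t)\ge-\log2$.

**Proof:** At $r=0$, the right side of (4) is $\phi+1-\kappa\langle a,w\rangle$. Its $\nu$-mean is $\nu(\phi)+1$. Also $\pi_0(x,0)\ge e^{-L}p_0(x)$. Jensen's inequality, in the form $\log p_0(e^u)\ge\nu(u)-D(\nu\|p_0)$, gives

$$\log\rho(0,t)\ge t-L-\mathcal E(t). \tag{11}$$

The bound on $P(0,t)$ follows.

Divide (6) by $P$, integrate over $r$, and use $\int_0^1P\,dr=t$:
$$\kappa\int_0^1\frac{|J|^2}P\,dr=t+\log P(1,t)-\log P(0,t)-\int_0^1\beta\,dr.$$
By (7), $P(1,t)\le2e^L$. This proves (10).

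If $L=0$, then (7) gives $t\ge\log(1+1/\delta)$. By (8),
$$1\ge\rho(0,t)\int_0^1(1+r/\delta)^{-3}dr\ge\frac{\rho(0,t)}{2(1+1/\delta)}\ge\tfrac12e^{-t}\rho(0,t).$$
Comparison with (11) proves the second claim. □

**Remark:** An off-center population consists of similar agents, so its stakes are lower and its race is slower. The mixture $\nu$, placed at the leading edge, always collects the full stake. Its share of the population cannot grow without bound, which limits the total slowdown. □

A small wake shows only that a smoothed centroid is small. The next lemma undoes the smoothing.

> **Lemma 3: [The Wake Controls the Centroid]** There is an absolute constant $C_*$ such that, if $0<\eta\le1$, $0<\kappa\le e^{-C_*/\eta}$ and $\mathcal E\le M$ on $[0,T]$, then
> $$\|W\|_{L^2(0,T)}\le\eta\,\|\pi_t(a\phi)\|_{L^2(0,T)}+B. \tag{12}$$
> The constant $B$ depends only on $\eta,\kappa,L,M$. In particular, it does not depend on $T$.

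**Proof Outline:** By (8), the wave is nearly a logistic density in $-\log r$. So the wake is nearly the convolution of $w$ with that density. The logistic Fourier transform has no zeros, so (10) controls the low frequencies of $w$. Inequality (5) controls the high frequencies. See Appendix 6.1 for the full proof. □

### 3.3 Convergence

**Proof of Theorem 1:** In the time variable $\varepsilon t$, the dynamic of (3) is a forced race with $\phi=f(\cdot,p_t)/\varepsilon$ and $w=\bar y-y_*$. Since $\nu$ is an equilibrium, $\nu(\phi)\ge0$. Hence $\mathcal E\le D(\nu\|p_0)$ at all times.

We have $f(x,p_t)=\langle y(x),Uw\rangle+f(x,\nu)$. The last term is nonpositive, and its $p_t$-mean is $\langle w,Uy_*\rangle$. So $p_t(|f(\cdot,p_t)|)\le|w|$, and
$$|\pi_t(a\phi)|\le W/\varepsilon.$$
Lemma 3 with $\eta=\varepsilon/2$ gives $\|W\|_{L^2(0,T)}\le2B$ for every $T$. Thus $w$ is square integrable. It is also Lipschitz, so $w\to0$. Moreover $0\le\sup_xf(x,p_t)\le|w|/2$.

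Finally, $\delta\to0$ by Lemma 2. Applying (8) on $[0,\delta]$ gives $\rho(0,t)=O(1/\delta)$. Applying it on $[r_0,1]$, for fixed $r_0>0$, shows that this interval has mass $O(\delta^{3/4})$. □

## 4 Attracting Equilibria in Continuous Games

### 4.1 Density of Convergent Games

From now on, $\Omega$ is a compact metric space and $\lambda$ is a nonatomic Borel probability measure of full support. A cube with Lebesgue measure is an example.

> **Definition:** A set of probability densities is **admissible** if it is compact in $L^1$ and its members take values in $[1/K,K]$ for some $K$.

The positive Hölder densities, of all exponents, form an increasing union of admissible sets. To see this, scale $\Omega$ to diameter one. Take the densities with values in $[1/n,n]$, Hölder exponent $1/n$ and Hölder constant $n$, and apply the Arzelà–Ascoli theorem.

> **Theorem 2: [Convergence in Total Variation]** Let $f$ be a continuous game with a Nash equilibrium $\nu_0$ of bounded density. Let $\mathcal K_1\subseteq\mathcal K_2\subseteq\cdots$ be admissible, and let $\delta>0$. There are a continuous game $\tilde f$ and a Nash equilibrium $\tilde\nu$ of $\tilde f$ such that:
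> 1. $\|\tilde f-f\|_\infty<\delta$ and $\tilde f(\cdot,\tilde\nu)=f(\cdot,\nu_0)$.
> 2. $\tilde\nu\le(1+\delta)\nu_0$, and $\tilde\nu>0$ almost everywhere on $\{\nu_0>0\}$.
> 3. For every $n$, the replicator dynamic of $\tilde f$ satisfies
> $$\lim_{t\to\infty}\ \sup_{\pi_0\in\mathcal K_n}\|\pi_t-\tilde\nu\|_1=0.$$
>
> In particular, if $\nu_0$ is fully mixed, then so is $\tilde\nu$.

> **Corollary 2.1: [Convergent Games Are Dense]** Every continuous game on $\Omega$ is a uniform limit of continuous games in which all positive Hölder densities converge in total variation to one Nash equilibrium.

**Remark:** In the fully mixed case, $D(\tilde\nu\|\pi_t)$ is constant by (2). This is compatible with convergence, because a small set of extremely rare types can carry a fixed amount of relative entropy. The construction moves the entropy onto ever smaller sets of this kind. □

### 4.2 Construction by Stages

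We use two elementary facts.

**(S)** Suppose two games on a probability space are bounded by $b$, and two initial densities are bounded by $K$. For $t\le T$, equation (1) gives
$$\|\partial_t(\pi_t-\pi_t')\|_1\le2b\|\pi_t-\pi_t'\|_1+K^2e^{2bT}\|f-f'\|_1.$$
By Gronwall's inequality, solutions on $[0,T]$ are Lipschitz in the game and the initial density, both measured in $L^1$. The constant depends only on $b,K,T$. Also $e^{-bT}\le\pi_t/\pi_0\le e^{bT}$.

**(D)** The function $D(\nu\|\pi)$ is uniformly $L^1$-continuous on pairs with $\nu\le K$ and $1/K\le\pi\le K$. Indeed, $u\log(u/v)$ is uniformly continuous on the corresponding rectangle.

For a game $g$ and a population $\nu$, let $\Pi_\nu g=g+1\wedge g(\cdot,\nu)$. Then $(\Pi_\nu g)(\cdot,\nu)=0$. Put $\psi=-f(\cdot,\nu_0)$. This function is continuous and nonnegative, $\nu_0(\psi)=0$, and
$$f=\Pi_{\nu_0}f+1\wedge\psi.$$
A game is *simple* if it is constant on products of cells of a finite Borel partition. The operator $\Pi_\nu$ preserves both simple games and continuous games.

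> **Definition:** A **stage** is a tuple $(g,\nu,h,\zeta)$ with $0<\zeta\le1/100$ such that:
> - $g$ is a simple game within uniform distance $\zeta$ of a continuous game;
> - $\nu$ is a bounded probability density that vanishes where $\nu_0$ does, and $g(\cdot,\nu)=0$;
> - $h$ is a simple function with $0\le h\le\zeta$ and $\nu(h)=0$.
>
> Give agents an extra label $e\in\{0,1\}$. Run the replicator dynamic of $g+1\wedge\psi+h\wedge(e-\zeta)$ from $\pi_0\otimes\operatorname{Bern}(\zeta-\zeta^2)$. The $\Omega$-marginal $p_t$ is the **flow** of the stage.

We call $e$ the *store*. Its equilibrium frequency is $\zeta$, and it holds relative entropy by becoming much rarer than that.

> **Lemma 4: [Refinement]** There is an absolute constant $C$ with the following property. Given a stage $(g,\nu,h,\zeta)$, an admissible set $\mathcal K$ and a time $T$, there are a stage $(g_+,\nu_+,h_+,\zeta/2)$, with flow $p^+_t$, and a time $T_+\ge T+1$ such that, for all $\pi_0\in\mathcal K$:
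>
> (a) $\|g_+-g\|_\infty\le C\zeta$ and $\nu_+\le(1+C\zeta)\max(\nu,\nu_0)$. For some $c>0$, $\nu_+\ge(1-\zeta)\nu+c\nu_0$ outside a set of measure at most $2\zeta$.
>
> (b) $\|p^+_t-p_t\|_1\le C\zeta$ for $0\le t\le T$.
>
> (c) $\|p^+_t-\nu\|_1\le C\sqrt{D(\nu\|p_T)+\zeta}$ for $T\le t\le T_+$.
>
> (d) $D(\nu_+\|p^+_{T_+})\le C\zeta$.

**Proof Outline:** We add three labels. A subpopulation of *racers* damps the motion on $\Omega$, by Lemma 3. A supply of *food* refills the old store. A *new store* receives the relative entropy released by both processes. One Lyapunov function prevents excursions during the transfer. Finally, every label except the new store is encoded in the fine structure of $\Omega$. See Appendix 6.2 for the full proof. □

### 4.3 The Limiting Game

**Proof of Theorem 2:** Fix a small $\zeta_1$, and a simple game $s$ within $\zeta_1/3$ of $f$. Then $(\Pi_{\nu_0}s,\nu_0,0,\zeta_1)$ is a stage. Put $T_1=1$. Applying Lemma 4 to the $n$th stage with $\mathcal K_n$ and $T_n$ produces stages $(g_n,\nu_n,h_n,\zeta_n)$, flows $p^n_t$, and times $T_n\to\infty$. Here $\zeta_n=2^{1-n}\zeta_1$.

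By (a), $g_n$ converges uniformly. The limit $g_\infty$ is continuous, since $g_n$ is within $\zeta_n$ of a continuous game. Set $\tilde f=g_\infty+1\wedge\psi$. If $\zeta_1$ is small enough, then $\|\tilde f-f\|_\infty<\delta$ and $\nu_n\le(1+\delta)\nu_0$ for all $n$.

Again by (a),
$$\|\nu_{n+1}-\nu_n\|_1=2\int(\nu_n-\nu_{n+1})_+\,d\lambda\le2\zeta_n(1+2\|\nu_n\|_\infty).$$
So $\nu_n$ converges in $L^1$ and almost everywhere to a density $\tilde\nu$. By Borel–Cantelli, almost every point lies in only finitely many of the exceptional sets in (a). Since $\prod(1-\zeta_n)>0$, it follows that $\tilde\nu>0$ almost everywhere on $\{\nu_0>0\}$. Also $g_\infty(\cdot,\tilde\nu)=0$ and $\tilde\nu(\psi)=0$, so $\tilde f(\cdot,\tilde\nu)=-\psi$. This proves claims 1 and 2.

The games defining the stage flows converge uniformly to $\tilde f$. By (S), $p^n_t\to\pi_t$ for each $t$. Let $n\ge2$, $\pi_0\in\mathcal K_{n-1}$ and $T_n\le t\le T_{n+1}$. Use (d) at step $n-1$, (c) at step $n$, and (b) at all later steps:
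$$\|\pi_t-\nu_n\|_1\le\|p^{n+1}_t-\nu_n\|_1+\sum_{k>n}\|p^{k+1}_t-p^k_t\|_1\le C'\sqrt{\zeta_n}.$$
The constant $C'$ is absolute. This proves claim 3. □

**Proof of Corollary 2.1:** A continuous zero-sum game on a compact metric space has optimal mixed strategies [18]. By skew-symmetry its value is zero. So there is a probability measure $\mu$ with $f(\cdot,\mu)\le0$, with equality on the support of $\mu$.

Fix $\eta>0$. Draw a point from $\mu$, then draw from $\lambda$ conditioned on the ball of radius $\varrho$ about that point. The resulting law $\nu_0$ has bounded density. For small $\varrho$, uniform continuity gives $f(\cdot,\nu_0)\le\eta$ everywhere and $f(\cdot,\nu_0)\ge-\eta$ on $\{\nu_0>0\}$.

Let $u=\max(f(\cdot,\nu_0),-\eta)$. Then $\nu_0(u)=0$, so $\nu_0$ is an equilibrium of $f+1\wedge u$. This game is within $2\eta$ of $f$, and Theorem 2 applies to it. □

## 5 Conclusions

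Skew-symmetry makes relative entropy a conserved quantity, but it does not force populations to cycle. In infinite rank, a fully mixed equilibrium can attract every positive Hölder density. Games of this kind lie arbitrarily close to every continuous game that has a fully mixed equilibrium of bounded density.

The results have definite limits. Theorem 1 requires $\kappa$ to be exponentially small in $1/\varepsilon$, and its bound on exploitability concerns the original game. The games in Theorem 2 are only shown to be continuous. They depend on the prescribed class of initial densities, and we obtain no explicit convergence rate. We do not know whether a Hölder continuous zero-sum game can have a fully mixed equilibrium that attracts all smooth positive densities.

## 6 Appendix

### 6.1 Proof of Lemma 3

Here $C$ denotes absolute constants, and $B$ denotes constants depending only on $\eta,\kappa,L,M$. By enlarging $C_*$, we may assume that $\kappa$ is below any given absolute constant. Since $W\le1$, we may also assume $T\ge1$.

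**Step 1: Wave coordinates.** Put $s=-\log r\in[0,\infty)$ and $\sigma=\log P(0,t)$. Then $\dot\sigma=\delta\rho(0,t)>0$, so we may use $\sigma\in(-\infty,\Sigma]$ as time, where $\Sigma=\sigma(T)$. Define
$$k(s,\sigma)=\frac{r\rho(r,t)}{\dot\sigma}=\frac r\delta\,\frac{\rho(r,t)}{\rho(0,t)},\qquad \ell(u)=\frac{e^u}{(1+e^u)^2},\qquad E(u)=e^{-|u|/2}.$$
Since $r/\delta=e^{\sigma-s}$, estimate (8) says that $k=\ell(\sigma-s)e^\theta$, with
$$|\theta|\le8\kappa(1+|\sigma-s|)+C_Le^{-s}.$$
Using $\ell(u)\le e^{-|u|}$ and $8\kappa\le1/4$, we obtain

$$|k(s,\sigma)-\ell(\sigma-s)|\le(C\kappa+Be^{-s})E(\sigma-s). \tag{13}$$

Normalization of $\rho$ gives $1/\dot\sigma=\int_0^\infty k\,ds$. For $\sigma\ge0$, the integral $\int_0^\infty\ell(\sigma-s)\,ds$ lies in $[1/2,1]$. The error from (13) is at most $C\kappa+Be^{-\sigma/2}$. So there is $\sigma_0\in[0,B]$ such that
$$\tfrac12\le\dot\sigma\le4\quad\text{on }I=[\sigma_0,\Sigma].$$
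By Lemma 2, the time spent with $\sigma\le\sigma_0$ is at most $B$. If $I$ is empty, we are done.

**Step 2: Variation across the wave.** For $\sigma\in I$, let $v(\sigma)$ be the value of $\bar a(s,\sigma)$ at $s=\sigma$. Regard $v,w,W$ as functions of $\sigma$, extended by zero outside $I$. Let $\|\cdot\|$ be the $L^2(\mathbb R)$ norm. For $s\ge0$ set
$$n(s)=Le^{-s}+2\kappa\int_{-\infty}^\Sigma k(s,\sigma)|\bar a(s,\sigma)|\,d\sigma,$$
and set $n=0$ for $s<0$. By (13), $n\in L^2$.

The derivative $\partial_r\bar a$ is the conditional covariance of $a$ and $\partial_r\log\pi_t$. By (9), $|\partial_r\bar a|\le L+2\kappa|J|$. Also

$$rJ(r,t)=\int_{-\infty}^{\sigma(t)}k\,\bar a\,d\sigma. \tag{14}$$

Hence $|\partial_s\bar a|\le n(s)$ at all times up to $T$. So $|\bar a(s,\sigma)-v(\sigma)|$ is at most the integral of $n$ between $s$ and $\sigma$. Fubini's theorem gives

$$\int_IE(\sigma-s)|\bar a-v|\,d\sigma\le2(E*n)(s),\qquad \int_0^\infty E(\sigma-s)|\bar a-v|\,ds\le2(E*n)(\sigma). \tag{15}$$

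Insert (13) in the definition of $n$. Since $|\bar a|\le1$, the range $\sigma<\sigma_0$ and the term $Be^{-s}$ together contribute at most $Be^{-s/2}$. By (15),
$$n\le C\kappa\,E*(|v|+n)+Be^{-s/2}\qquad(s\ge0).$$
Young's inequality and the smallness of $\kappa$ give

$$\|n\|\le C\kappa\|v\|+B. \tag{16}$$

On $I$, both $|w-v|$ and $W-|v|$ are at most
$$\dot\sigma\int_0^\infty k\,|\bar a-v|\,ds\le C(E*n)(\sigma)+Be^{-\sigma/2}.$$
So $\|w-v\|\le C\kappa\|v\|+B$, and hence $\|v\|\le2\|w\|+B$. It follows that

$$\|w-v\|\le C\kappa\|w\|+B,\qquad \|W\|\le C\|w\|+B. \tag{17}$$

**Step 3: The wake as a convolution.** By (13)–(15), for $s\ge0$,
$$|rJ(r,T)-(\ell*v)(s)|\le C\kappa(E*|v|)(s)+C(E*n)(s)+Be^{-s/2}.$$
For $s<0$ we have $|(\ell*v)(s)|\le e^s$. By (7), $r\le2e^L/P$, so (10) gives
$$\int_0^\infty|rJ(r,T)|^2ds=\int_0^1r|J(r,T)|^2dr\le B.$$
Combining these bounds with (16) and (17) yields

$$\|\ell*w\|\le C\kappa\|w\|+B. \tag{18}$$

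**Step 4: Deconvolution.** The Fourier transform $\hat\ell(\omega)=\pi\omega/\sinh(\pi\omega)$ is at least $e^{-\pi|\omega|}$. Extend $w|_I$ linearly to zero over the two adjacent unit intervals. This gives $\tilde w\in H^1(\mathbb R;\ell^2)$, with
$$\|\tilde w-w\|\le1,\qquad \|\tilde w'\|\le\|\partial_\sigma w\|_{L^2(I)}+2.$$
Split frequencies at $|\omega|=R\ge1$ and apply Plancherel's theorem:
$$\|\tilde w\|\le R^{-1}\|\tilde w'\|+e^{\pi R}\|\ell*\tilde w\|.$$
If $C\kappa e^{\pi R}\le1/2$, then (18) gives $\|w\|\le2R^{-1}\|\partial_\sigma w\|_{L^2(I)}+B$.

Return to the variable $t$, and use (17) and (5):
$$\|W\|_{L^2(0,T)}\le\frac CR\Big(\|\pi_t(a\phi)\|_{L^2(0,T)}+2\|W\|_{L^2(0,T)}\Big)+B.$$
Take $R=4C/\eta$, with $C\ge1$, and absorb the term in $W$. The condition on $\kappa$ holds when $\kappa\le e^{-C_*/\eta}$ for a large absolute $C_*$. This proves (12). □

### 6.2 Proof of Lemma 4

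Write $\zeta_+=\zeta/2$. All choices and estimates below are uniform over $\pi_0\in\mathcal K$. Functions on a factor of a product space are also regarded as functions on the product.

**Step 1: A partition.** Choose a finite Borel partition $\mathcal P=\{Q_1,\dots,Q_N\}$ on which $g$ and $h$ are simple, and for which $\{\psi=0\}$ is a union of cells. Let $D_{\mathcal P}$ be the relative entropy of the vectors of cell masses.

As the mesh tends to zero, cell averaging converges to the identity uniformly on compact subsets of $L^1$. So, by (D), we can require

$$D(\nu\|\pi_0)-D_{\mathcal P}(\nu\|\pi_0)\le\zeta. \tag{19}$$

Put $d(x)=(1_{Q_i}(x)-\nu(Q_i))_{i\le N}$. Then $|d|\le\sqrt2$ and $\nu(d)=0$.

**Step 2: An enlarged game.** Let
$$\Xi=\{0,1\}\times\{0,1\}\times\Big(\{\varnothing\}\cup\big(\{1,\dots,N\}\times[0,1]\big)\Big).$$
The first coordinate is the old store $e$, and the second is the food $o$. The third is either $\varnothing$ or a racer $(i,r)$.

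Let $\chi$ be the indicator of racers. Set $a(i,r)=\mathbf e_i-\mathbf 1/N\in\mathbb R^N$ and $a(\varnothing)=0$. Let $\mu$ be the product law on $\Xi$ in which $e,o,\chi$ have means $\zeta-\zeta^2,\zeta,\zeta$, and racers are uniformly distributed.

For parameters $0\le\gamma_1,\gamma_2\le\varepsilon\le\zeta/6$ and $0<\kappa\le1/32$, define on $\Omega\times\Xi$
$$G=g+h\wedge(e-\zeta)+\gamma_2(e-\zeta)\wedge o+\varepsilon\sum_id_i\wedge a_i+\varepsilon\chi\chi'\operatorname{sgn}(r'-r)\big(1-\kappa\langle a,a'\rangle\big),$$
$$H=\gamma_1\chi+2\gamma_2o.$$
Primes refer to the opponent. Then $\|G-g\|_\infty\le4\zeta$ and $0\le H\le\zeta_+$.

Let $\varpi$ be the density, with respect to $\mu$, of the law with $e\sim\operatorname{Bern}(\zeta)$ and $o=\chi=0$. It lies in $[1,(1-\zeta)^{-3}]$ on a set of measure $(1-\zeta)^2$, and vanishes elsewhere. Put $\hat\nu=\nu\varpi$. The functions $h$, $e-\zeta$, $o$, $d$, $a$, $\chi$ all have mean zero under $\hat\nu$. Therefore

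$$G(\cdot,\hat\nu)=0,\qquad H\varpi=0. \tag{20}$$

Add a new store $e_+$. Run the replicator dynamic of $G+1\wedge\psi+H\wedge(e_+-\zeta_+)$ from $\pi_0\otimes\mu\otimes\operatorname{Bern}(\zeta_+-\zeta_+^2)$. Expected payouts are sums of functions of single factors, so the solution remains a product measure. We use the following notation:

- $\hat\pi_t$ is the marginal on $\Omega\times\Xi$, as a density with respect to $\lambda\otimes\mu$.
- $\hat p$ is the marginal on $\Omega$, and $\alpha=\hat p(d)$.
- $l,z,m,l_+$ are the means of $e,o,\chi,e_+$.
- $q$ is the conditional law of $(i,r)$ among racers, and $w=q(a)$.

These satisfy

$$\begin{aligned}
\partial_t\log\hat p&=g(\cdot,\hat p)-\psi-(\zeta-l)h+\varepsilon m\langle d,w\rangle+\text{const}(t),\\
(\operatorname{logit}l)'&=-\hat p(h)+\gamma_2z,\\
(\operatorname{logit}z)'&=-\gamma_2l+2\gamma_2l_+,\\
(\operatorname{logit}m)'&=-\varepsilon\langle w,\alpha\rangle-\gamma_1(\zeta_+-l_+),\\
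(\operatorname{logit}l_+)'&=-\gamma_1m-2\gamma_2z.
\end{aligned} \tag{21}$$

In the time $\tau=\varepsilon\int_0^tm$, the law $q$ is a forced race on $\{1,\dots,N\}\times[0,1]$. It has $L=0$ and $\phi=-\langle a-w,\alpha\rangle/m$. Its centering population is the uniform law on $\{1,\dots,N\}$.

Let $\Lambda(u)=-\log(1-u)$, so that $\frac d{dt}\Lambda(u)=u(\operatorname{logit}u)'$. Define the nonnegative quantities
$$V=D(\nu\|\hat p)+\Lambda(m),\qquad \mathcal V=V+\Lambda(l)+\Lambda(z)+\Lambda(l_+).$$
From (21),

$$\dot V=-\hat p(\psi)-(\zeta-l)\hat p(h)-\gamma_1(\zeta_+-l_+)m, \tag{22}$$
$$\dot{\mathcal V}=-\hat p(\psi)-\zeta\hat p(h)-\gamma_1\zeta_+m\le0. \tag{23}$$

The right side of the first line of (21) is constant on each cell with $\nu(Q_i)>0$. So $D(\nu\|\hat p)-D_{\mathcal P}(\nu\|\hat p)$ is constant in time. Also $D_{\mathcal P}(\nu\|\hat p)\to0$ as $\alpha\to0$. By (19), there is $\vartheta>0$, depending only on $\mathcal P,\nu,\zeta$, such that

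$$|\alpha|^2+m\le\vartheta\quad\Longrightarrow\quad V\le3\zeta. \tag{24}$$

**Step 3: Choice of $\varepsilon$.** When $\varepsilon=0$, the marginal $\hat p$ is the stage flow $p_t$. In that case $l\le\zeta$, and the other labels are frozen. By (S) and (D), we can fix $\varepsilon>0$ so that, for all allowed $\kappa,\gamma_1,\gamma_2$,

$$\|\hat\pi_t-p_t\|_1\le3\zeta\quad(t\le T),\qquad \mathcal V(T)\le D(\nu\|p_T)+5\zeta. \tag{25}$$

Let $\xi_0=(0,0,\varnothing)$. Then $D(\nu\otimes\delta_{\xi_0}\|\hat\pi_t)\le\mathcal V(t)$ and $\mu(\{\xi_0\})\ge1-3\zeta$. Pinsker's inequality and (23) give

$$\|\hat\pi_t-\nu\|_1\le\sqrt{2D(\nu\|p_T)+10\zeta}+6\zeta\qquad(t\ge T). \tag{26}$$

**Step 4: Damping.** For now take $\gamma_2=0$. Then $z\equiv\zeta$, and $l,l_+$ are nonincreasing. So (22) gives $\dot V\le-\gamma_1\zeta_+^2m$.

Let $M_0$ bound $V(0)$ on $\mathcal K$. Set $A=2M_0/(\vartheta\zeta_+^2)$ and $T'=A/\gamma_1$. Then

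$$\frac1{T'}\int_0^{T'}m\,dt\le\frac\vartheta2. \tag{27}$$

For the forced race $q$ we have $\mathcal E=-\varepsilon\int_0^t\langle w,\alpha\rangle\,dt'$. Hence
$$\operatorname{logit}m=\operatorname{logit}\zeta+\mathcal E-\gamma_1\int_0^t(\zeta_+-l_+)\,dt'.$$
On $[0,T']$, the subtracted term lies in $[0,A]$. Lemma 2 gives $\mathcal E\ge-\log2$, so $m\ge m_0$ for some constant $m_0>0$. Conversely, $\operatorname{logit}m\le\Lambda(m)\le M_0$, so
$$\mathcal E\le M:=M_0+A-\operatorname{logit}\zeta.$$
Neither $m_0$ nor $M$ depends on $\kappa$ or $\gamma_1$.

Let $\eta\in(0,1]$ and $\kappa=e^{-C_*/\eta}$. On $[0,T']$ we have $|q(a\phi)|\le3/m_0$, $\tau\le T'$ and $d\tau\ge\varepsilon m_0\,dt$. Lemma 3 and the Cauchy–Schwarz inequality give

$$\frac1{T'}\int_0^{T'}W\,dt\le(\varepsilon m_0)^{-1/2}\Big(\frac{3\eta}{m_0}+\frac B{\sqrt{T'}}\Big), \tag{28}$$

where $B$ does not depend on $\gamma_1$.

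Next we bound $\alpha$ in terms of $W$. The covariance matrix of $a$ under $q$ is $\operatorname{diag}(\bar q)-\bar q\bar q^{\intercal}$, where $\bar q=w+\mathbf 1/N$. Since $\langle\mathbf 1,\alpha\rangle=0$,
$$-m\,q(a\phi)=\frac\alpha N+\operatorname{diag}(w)\alpha-\bar q\langle w,\alpha\rangle.$$
By (5), in the original time, $|\dot w+\varepsilon\alpha/N|\le5W$.

By (21), $|\dot\alpha|\le C_1$, where $C_1$ depends only on $\|g\|_\infty$ and $\|\psi\|_\infty$. Take the inner product of $\dot w+\varepsilon\alpha/N$ with $\alpha$ and integrate by parts:

$$\frac\varepsilon N\int_0^{T'}|\alpha|^2dt\le3+(C_1+8)\int_0^{T'}W\,dt. \tag{29}$$

Choose $\eta$ small, which fixes $\kappa$. Then choose $\gamma_1>0$ small. By (28) and (29), we can arrange that $T'\ge T+1$ and that the mean of $|\alpha|^2$ on $[0,T']$ is at most $\vartheta/2$.

By (27), the hypothesis of (24) then holds at some time in $[0,T']$. Since $V$ is nonincreasing, $V(T')\le3\zeta$. Hence $\mathcal V(T')\le6\zeta$.

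**Step 5: Refilling the old store.** By (S) and (D), we can now fix $\gamma_2>0$ so small that
$$\mathcal V(T')\le7\zeta,\qquad z(T')\ge\zeta/2.$$
By (23), $\mathcal V\le7\zeta$ and $l\le1/2$ for $t\ge T'$, and $\int_{T'}^\infty\hat p(h)\,dt\le7$.

Let $O=l/(1-l)$ and $Z(t)=\gamma_2\int_{T'}^tz$. By (21),

$$O(T')e^{Z(t)-7}\le O(t)\le O(T')e^{Z(t)}\qquad(t\ge T'). \tag{30}$$

We have $O(t)\le1$ and $O(T')\ge O(0)e^{-T'}$. So $Z$ is bounded, uniformly in $t$ and $\pi_0$. Hence there is a time $T_+\ge T'$, independent of $\pi_0$, such that $z(t_1)\le\zeta/4$ for some $t_1\in[T',T_+]$.

By (21), $\frac d{dt}\Lambda(z)\ge-O\dot Z$. Together with (30), this gives
$$\frac\zeta4\le\Lambda(z(T'))-\Lambda(z(t_1))\le O(T')e^{Z(t_1)}\le e^7O(T_+).$$
Thus $l(T_+)\ge e^{-7}\zeta/8$, and $\log(\zeta/l(T_+))\le10$. Relative entropy is additive over factors, and
$$D(\operatorname{Bern}(\zeta)\|\operatorname{Bern}(l))\le\zeta\log(\zeta/l)+\Lambda(l).$$
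Therefore

$$D(\hat\nu\|\hat\pi_{T_+})\le\mathcal V(T_+)+10\zeta\le17\zeta. \tag{31}$$

**Step 6: Encoding the labels in $\Omega$.** Let $\mathcal R_j$ be finite Borel partitions that refine $\mathcal P$, with mesh tending to zero. Any two nonatomic standard Borel probability spaces are isomorphic [19, Theorem 17.41]. Applying this cell by cell gives Borel maps $\Phi_j:\Omega\to\Omega\times\Xi$ that push $\lambda$ to $\lambda\otimes\mu$ and send each $R\in\mathcal R_j$ into $R\times\Xi$. On null cells, set $\Phi_j(x)=(x,\xi_0)$.

For $u\in L^1(\Omega)$,

$$\|u\circ\Phi_j-u\|_1\to0. \tag{32}$$

This is immediate for continuous $u$. The maps $u\mapsto u\circ\Phi_j$ are isometries, so (32) holds for all $u$, uniformly on compact sets.

Let $G_j=G\circ(\Phi_j\times\Phi_j)$. Since $\Phi_j$ respects $\mathcal P$, we have $\|G_j-g\|_\infty\le4\zeta$. Define
$$h^j=H\circ\Phi_j,\qquad \nu^j=c_j\Big[\Big(1-\frac1j\Big)\nu+\frac1j\nu_0\Big](\varpi\circ\Phi_j),$$
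where $c_j$ normalizes the density. By (32), $c_j\to1$ and $\|\nu^j-\hat\nu\circ\Phi_j\|_1\to0$. By (20), $\nu^j(h^j)=0$. For large $j$, the bounds on $\varpi$ give the claims about $\nu_+$ in (a).

Let $\bar g$ be a continuous game within $\zeta$ of $g$. Approximate $G_j-\bar g$ in $L^1$ by a continuous function, truncate it at $\pm5\zeta$, and take its skew-symmetric part. Adding $\bar g$ gives a continuous game $\bar G_j$ with
$$\|\bar G_j-\bar g\|_\infty\le5\zeta,\qquad \|\bar G_j-G_j\|_1\le1/j.$$
Choose a simple game $s_j$ within uniform distance $1/j$ of $\bar G_j$, and put $g^j=\Pi_{\nu^j}s_j$. Then $g^j$ is within $3/j$ of the continuous game $\Pi_{\nu^j}\bar G_j$. So $(g^j,\nu^j,h^j,\zeta_+)$ is a stage for large $j$.

By (20),
$$s_j(\cdot,\nu^j)=(s_j-G_j)(\cdot,\nu^j)+G_j(\cdot,\nu^j-\hat\nu\circ\Phi_j).$$
The second term tends to zero uniformly. The first is at most $10\zeta+1/j$ in absolute value. It also tends to zero in $L^1$, because the $\nu^j$ are uniformly bounded. Hence $\|g^j-G_j\|_1\to0$, and $\|g^j-g\|_\infty\le C\zeta$ for large $j$. This completes (a).

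Finally, pullback by a measure-preserving map sends replicator solutions to replicator solutions. So $\hat\pi_t\circ\Phi_j$ is the $\Omega$-marginal of the dynamic of
$$G_j+1\wedge(\psi\circ\Phi_j)+h^j\wedge(e_+-\zeta_+),$$
started from $(\pi_0\circ\Phi_j)\otimes\operatorname{Bern}(\zeta_+-\zeta_+^2)$. Let $p^{(j)}_t$ be the flow of the stage $(g^j,\nu^j,h^j,\zeta_+)$. By (S) and (32),
$$\sup_{\pi_0\in\mathcal K}\ \sup_{t\le T_+}\|p^{(j)}_t-\hat\pi_t\circ\Phi_j\|_1\to0.$$

The set $\{p_t:\pi_0\in\mathcal K,\ t\le T\}$ is compact in $L^1$ by (S), so (32) applies to it uniformly. For large $j$, claim (b) now follows from (25), and claim (c) from (26). Claim (d) follows from (31) and (D), since pullback preserves relative entropy. Take this stage as $(g_+,\nu_+,h_+,\zeta_+)$. □
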